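\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\blacktriangleleft$}
\begin{document}

\title{The Optimal Error of Pure Differential Privacy Under Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client in a federated system rarely knows how many of its peers are honest. It therefore needs a guarantee $\eps_1$ for its own message and stronger guarantees $\eps_k$ for aggregates of $k$ messages. Stable noise provides such guarantees under pure differential privacy, but the best achievable accuracy has been unknown. In this work, we determine it up to absolute constants, for every sequence $(\eps_k)$, for sums of $n$ vectors in the Euclidean unit ball of $\R^d$, provided that $n$ exceeds an explicit polynomial threshold and $d\ge\ln\ln n$. The lower bound covers secure aggregation and shuffling, and allows bias and public randomness. It reveals a product law: a local and an aggregate guarantee together can cost $d$ times more than either alone. In particular, a locally optimal protocol obtains no pure privacy amplification, beyond a constant, until the honest clients outnumber the dimension. The optimum is attained by an infinitely divisible mechanism that stores the data in the skewness of its jumps.

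Tags: Differential Privacy, Infinite Divisibility, Secure Aggregation, Federated Learning
\end{abstract}

\section{INTRODUCTION}
People who contribute data to a shared model must decide whom to trust. Differential privacy \cite{dmns} offers two classical answers. In the local model, clients trust no one and accuracy is poor. In the central model, they trust a curator completely. Secure aggregation \cite{bonawitz} and shuffling \cite{cheu,erlingsson} lie in between: the server sees only a combination of the messages, so each client is also protected by the randomness of the others \cite{odo}.

Consider, for example, phones that submit gradients to a server. If the server controls all but $k$ of the phones, it can remove their messages and examine the aggregate of the remaining $k$. The protection offered by the system is thus a sequence of budgets $\eps_1\ge\eps_2\ge\cdots$, which we call its \emph{profile}. This is the viewpoint of robust shuffle privacy \cite{balcer}.

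For vectors in the unit ball of $\R^d$, the two extremes are understood. The optimal squared error of the sum has order $nd/\min(\eps,\eps^2)$ in the local model \cite{djw,bhowmick,duchi} and $d^2/\eps^2$ under pure central privacy \cite{hardt}. Under approximate privacy, shuffling improves a local budget $\eps_1\le1$ to $O(\eps_1\sqrt{\ln(1/\delta)/k})$ at no cost in accuracy \cite{erlingsson,fmt}, and vector protocols are studied in \cite{asi24,takagi}. Under pure privacy, distributed protocols for scalars appear in \cite{ghazi,cheuyan,pagh,harrison}.

Our starting point is the Symmetric alpha-Stable (SaS) mechanism of Zawacki and Abed \cite{za23,za25}. It is purely private and closed under convolution, so one choice of noise protects a single message and every aggregate. We ask how accurately this goal can be met by any protocol. Put $\kappa=\min\{1,\min_k k\eps_k\}$. We show that the optimal squared error per client has order
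\begin{equation}\label{eq:phi}
\Phi=\max_k\ \min\Big\{\frac{d}{\kappa\,\eps_k},\ \frac{d^2}{k\,\eps_k^2}\Big\}
\end{equation}
whenever $n\ge d^2\Phi$ and $d\ge\ln\ln n$ (Theorem \ref{thm:main}).

This result has three parts. First, we give a mechanism that attains (\ref{eq:phi}). Adding data-independent noise, stable or otherwise, requires a variance of the order of the second entry of the minimum \cite{hardt}, which can be $d$ times larger. Second, we prove a matching lower bound. Its main ingredient is a product law, in which the budgets at two different levels multiply. Third, for a single threshold $k$ we find the optimal error for all $n$, $d$ and $k$. To our knowledge, neither the product law nor this interpolation between the local and central rates was known.

Section \ref{sec:bg} sets up the model. Section \ref{sec:mech} defines the mechanism, and Section \ref{sec:priv} establishes its privacy. Section \ref{sec:err} proves the lower bound and derives its consequences. Section \ref{sec:conc} lists what remains open.

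\section{BACKGROUND}\label{sec:bg}
We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball in $\R^d$, and $\|Y\|=(\E|Y|^2)^{1/2}$. The letter $g$ denotes an independent standard Gaussian vector, and $c,C$ denote positive absolute constants.

\subsection{Aggregation Protocols}
\begin{definition}(Aggregation Protocol)
Messages lie in a standard Borel space with a measurable, associative and commutative operation $\oplus$. A public coin $\omega$ is drawn. Each client $i\in[n]$ applies the same randomizer to $(\omega,x_i)$, where $x_i\in\mathbb B$, using independent private randomness to obtain a message $M_i$. For $S\subseteq[n]$, put $A_S=\bigoplus_{i\in S}M_i$. The server outputs $T=T(\omega,A_{[n]})$. The \emph{cost} of the protocol is
\[
V=\frac1n\sup_{x_1,\dots,x_n}\E\Big|T-\sum_i x_i\Big|^2 .
\]
All parts of the protocol may depend on $n$. \fin
\end{definition}
Secure aggregation is the case where $\oplus$ is addition in a group. The multi-message shuffle model is the case where $\oplus$ is union of multisets. Randomizing $T$ cannot lower the cost.

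\subsection{Privacy Profiles}
Two datasets are \emph{neighbors} if one arises from the other by replacing a record with $0$. Allowing arbitrary replacements changes the budgets by at most a factor of two.

\begin{definition}(Privacy Profile)
A profile is a nonincreasing sequence $\eps_1,\dots,\eps_n$ in $(0,d]\cup\{\infty\}$ with $\eps_n<\infty$. A protocol has this profile if, for every $k$ with $\eps_k<\infty$, the laws $P,P'$ of $(\omega,A_{[k]})$ on any two neighboring datasets satisfy $P\le e^{\eps_k}P'$. The infimum of the costs of such protocols is denoted $V^*$. \fin
\end{definition}

A guarantee at level $k$ holds at every higher level, since including further messages is post-processing. It therefore suffices to check the \emph{drops}, meaning the levels with $\eps_k<\eps_{k-1}$, where $\eps_0=\infty$. Let $\mathcal J$ be the set of integers $i$ for which $[2^i,2^{i+1})$ contains a drop, and let $s=|\mathcal J|\le1+\log_2n$. The maximum in (\ref{eq:phi}) runs over the levels with finite budget.

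\section{The Tilted-Jump Mechanism}\label{sec:mech}
The SaS mechanism fixes the skewness at zero and places the data in the location parameter. We do the reverse. Recall that the compound Poisson law with finite intensity measure $\mu$ is the law of the sum of the points of a Poisson process with intensity $\mu$.

\begin{definition}(The Tilted-Jump Mechanism)
Fix $q,\sigma>0$ and $b\in(0,1/2]$. Let $\nu$ be the $N(0,\rho^2I_d)$ density, where $\rho=\sqrt{\pi/2}/(qb)$, and let $f_x(y)=|x|\operatorname{sgn}\ip xy$. A client holding $x$ sends $X_x+Y+Y'$, with three independent terms:
\begin{itemize}
\item $X_x$ is compound Poisson with intensity $q(1+bf_x)\nu$.
\item $Y$ is a sum of $L$ independent samples from $\nu$, where $L$ is negative binomial with shape $q$:
\[
\Pr[L=\ell]=2^{-q-\ell}\,\frac{\Gamma(\ell+q)}{\Gamma(q)\,\ell!}.
\]
\item $Y'$ is the sum of $\sigma g$ and, for each $i\in\mathcal J$, an independent compound Poisson vector with rate $2^{-i}/s$ and jumps distributed as $\sigma2^{i/2}\xi$. Here $\xi$ has density proportional to $e^{-\sqrt d|y|}$.
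\end{itemize}
Messages are added in $\R^d$, and the server outputs their sum. \fin
\end{definition}

Each term is infinitely divisible, and aggregation simply adds intensities, shapes and variances. The half-space tilt comes from the local randomizer of \cite{djw}. Negative binomial shares are standard in distributed privacy \cite{harrison}, and concentrating the signal on a random fraction of the clients appears in \cite{shvets}.

\begin{lemma}\label{lem:cost}(Cost of the Mechanism)
The mechanism is unbiased and has cost $\pi d/(qb^2)+(2d+1)\sigma^2$.
\end{lemma}
\begin{proof}
We have $\E X_x=qb\rho\sqrt{2/\pi}\,x=x$, while $Y$ and $Y'$ are centered. Since $f_x$ is odd and $\E L=q$, both $X_x$ and $Y$ have total variance $q\rho^2d=\pi d/(2qb^2)$. Finally, $\E|\xi|^2=d+1$, so $\E|Y'|^2=(2d+1)\sigma^2$.
\end{proof}

\section{Pure Differential Privacy of the Mechanism}\label{sec:priv}
Small aggregates are protected by $Y$, which hides the number of jumps. Large aggregates are protected by $Y'$, through the following lemma.

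\begin{lemma}\label{lem:lip}(Bounded Logarithmic Gradient)
Let $\sqrt d\le a\le\sqrt{2d}$. Add to $g$ an independent compound Poisson vector with rate $\eta\ge1/s$ and jump density $h\propto e^{-a|y|}$. The density $p$ of the sum satisfies $|\nabla p|\le Kp$, where $K=\sqrt{2\ln s}+6\sqrt d$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $g$, and write $p=e^{-\eta}\varphi+p_1$. The term $p_1$ is a convolution of $h$ with a positive measure, so $|\nabla p_1|\le ap_1$. Since $|\nabla\varphi(y)|=|y|\varphi(y)$, the claim holds for $|y|\le K$.

Because $a|y|\ge\sum_i|y_i|$, we have $h(y)\ge2^{-d}e^{-a|y|}$. Keeping only the event of one jump and applying Jensen's inequality gives
\[
p_1(y)\ge e^{-\eta}s^{-1}2^{-d}e^{-a|y|-a\sqrt d}.
\]
Also $|y|\varphi(y)\le2^{-d}e^{|y|-|y|^2/2}$. For $|y|>K$ it follows that
\[
\ln\frac{e^{-\eta}|y|\varphi(y)}{p_1(y)}\le\ln s-\tfrac12\big(|y|-\tfrac52\sqrt d\big)^2+5d\le0 .
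\]
Hence $|\nabla p|\le(1+a)p_1\le Kp$ there as well.
\end{proof}

\begin{theorem}\label{thm:up}(Every Profile Is Attained)
For every profile, a Tilted-Jump mechanism has that profile and cost at most $C(1+d^{-1}\ln s)\Phi$.
\end{theorem}
\begin{proof}
Choose
\[
b=\frac\kappa2,\qquad q=\frac{d}{\kappa^2\Phi},\qquad\sigma=\frac{\pi K\sqrt\Phi}{d}.
\]
Lemma \ref{lem:cost} gives the cost. Fix a drop $k$ and the records of clients $2,\dots,k$. For $t\in[0,1]$, let $p_t$ be the density of $A_{[k]}$ when client $1$ holds $tx$, where $x\ne0$. The signed measure $f_x\nu$ has total mass zero, so $p_t$ is the convolution of $p_0$ with the convolution exponential of $tqbf_x\nu$. Therefore
\begin{equation}\label{eq:gen}
\partial_tp_t=qb\,(f_x\nu)*p_t .
\end{equation}
It suffices to show that $|\partial_t\ln p_t|\le\eps_k$.

The total count $L_k$ of the $k$ copies of $Y$ is negative binomial with shape $kq$. For $\ell\ge1$,
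\[
\frac{\Pr[L_k=\ell-1]}{\Pr[L_k=\ell]}=\frac{2\ell}{\ell-1+kq}\le2\max\Big\{1,\frac1{kq}\Big\}.
\]
Convolution with $\nu$ raises this count by one, and so
\begin{equation}\label{eq:dom}
\nu*p_t\le2\max\{1,1/(kq)\}\,p_t .
\end{equation}
As $|f_x|\le1$, (\ref{eq:gen}) and (\ref{eq:dom}) yield
\begin{equation}\label{eq:first}
|\partial_t\ln p_t|\le\kappa\max\{q,1/k\}.
\end{equation}
If $kq<1$, the right side is $\kappa/k\le\eps_k$ and we are done. Assume now that $kq\ge1$, so that the right side is $d/(\kappa\Phi)$.

Take $i\in\mathcal J$ with $2^i\le k<2^{i+1}$. Sum the $k$ copies of $Y'$ and divide by $\sigma\sqrt k$. The Gaussian part and the jumps of index $i$ then satisfy Lemma \ref{lem:lip} with $a=\sqrt{dk/2^i}$. Further convolution preserves the gradient bound, so $|\nabla p_t|\le Kp_t/(\sigma\sqrt k)$.

Put $u=x/|x|$ and
\[
w(y)=e^{z^2/2}\int_{|z|}^\infty e^{-r^2/2}dr,\qquad z=\ip uy/\rho .
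\]
Then $0\le w\le\sqrt{\pi/2}$, and differentiation gives $f_x\nu=-|x|\rho\,\partial_u(w\nu)$. We move this derivative onto $p_t$ in (\ref{eq:gen}) and use (\ref{eq:dom}):
\[
|\partial_tp_t|\le qb\rho\sqrt{\frac\pi2}\,\frac{K}{\sigma\sqrt k}\,\nu*p_t\le\frac{d}{\sqrt{k\Phi}}\,p_t .
\]
Thus $|\partial_t\ln p_t|\le\min\{d/(\kappa\Phi),\,d/\sqrt{k\Phi}\}$. By (\ref{eq:phi}), at least one of these two numbers is at most $\eps_k$.
\end{proof}

\section{Expected Error of Any Protocol}\label{sec:err}
We now fix an arbitrary protocol with a given profile and finite cost $V$.

\subsection{One Level at a Time}
The first bound is an information argument in the tradition of \cite{hardt,djw,duchi}.

\begin{lemma}\label{lem:one}(Single-Level Bound)
If $\eps_k<\infty$, then $V\ge c\min\{n,\Psi_k\}$, where
\[
\Psi_k=\frac{d}{k\eps_k^2}\min\{d,\,1+k\eps_k\}.
\]
\end{lemma}
\begin{proof}
Write $\eps=\eps_k$ and set
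\begin{gather*}
t=\min\{k,\lfloor d/\eps\rfloor\},\qquad I=\min\{t\eps,(t\eps)^2\}\le d,\\
\ell=\min\{\lfloor n/k\rfloor,\lfloor d/I\rfloor\}\ge1 .
\end{gather*}
Form $\lfloor n/(k\ell)\rfloor\ge n/(2k\ell)$ disjoint groups, each consisting of $\ell$ blocks of $k$ clients. Each group draws an independent $\theta$, uniform on $[-d^{-1/2},d^{-1/2}]^d$. In each of its blocks, $t$ clients hold $\theta$. All other clients hold $0$.

Reveal $\omega$, every block aggregate and the leftover messages. These determine $T$. Applying privacy $t$ times, the law of $\omega$ and one block aggregate is within a factor $e^{\pm t\eps}$ of its law on zero data. Its relative entropy is thus at most $\min\{t\eps,t\eps(e^{t\eps}-1)\}\le2I$. The blocks are independent given $\omega$ and the data, so the revealed information about each $\theta$ is at most $2\ell I\le2d$.

The entropy of $\theta$ is $\frac d2\ln(4/d)$. If its mean posterior variance is $\zeta$, its conditional entropy is at most $\frac d2\ln(2\pi e\zeta/d)$. Hence $\zeta\ge2/(\pi e^5)$. The vectors $\theta$ remain independent under the posterior, so their variances add:
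\[
nV\ge\frac{n}{2k\ell}(\ell t)^2\zeta,\qquad\text{and so}\qquad V\ge c\,\ell t^2/k .
\]
If $k\eps>d$, then $t\ge d/(2\eps)$ and $V\ge cd^2/(k\eps^2)$. Otherwise $t=k$ and $V\ge c\min\{n,dk/I\}$. Here $dk/I$ is the larger of $d/\eps$ and $d/(k\eps^2)$, which proves the claim.
\end{proof}

\subsection{Removing Bias and Public Coins}
Let $\tau=1/(4\sqrt d)$. Since $(r-1)_+\le r^2/4$, we have $\|(|\tau g|-1)_+\|\le\sqrt3/64<1/32$. We may therefore fix a finite set $\mathcal N\subset\mathbb B$ containing $0$, and a rounding $G\in\mathcal N$ of $\tau g$, such that
\begin{equation}\label{eq:round}
\|G-\tau g\|\le1/32 .
\end{equation}
From here on all records lie in $\mathcal N$. There are finitely many datasets, so for almost every $\omega$ the protocol with $\omega$ fixed has the given profile and finite cost.

Fix such an $\omega$. Expectations over messages will refer to the all-zero dataset unless stated otherwise. For a set $S$ with $\eps_{|S|}\le1$, let $1+Q_S^x$ be the likelihood ratio of $A_S$ when one client in $S$ switches from $0$ to $x$. Then
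\begin{equation}\label{eq:score}
\E Q_S^x=0,\qquad|Q_S^x|\le2\eps_{|S|}.
\end{equation}
Suppose $H\subseteq S$ and $\eps_{|H|}\le1$. If $D$ is an integrable function of $A_S$ and the messages outside $S$, then
\begin{equation}\label{eq:transfer}
\E[Q_H^xD]=\E[Q_S^xD].
\end{equation}
Indeed, both sides equal the change in $\E D$ when a client in $H$ switches to $x$.

Put $h=\lfloor n/2\rfloor$ and $m=n-h+1>n/2$. For an $\R^d$-valued function $U$ of $A_{[m]}$, define its \emph{response} by $r_U(x)=\E[Q_{[m]}^xU]$. An unbiased estimator has $r_U(x)=x$. The next lemma produces nearly this response from any accurate protocol. It combines the integration by parts behind the van Trees inequality \cite{gill} with ridge regression.

\begin{lemma}\label{lem:debias}(Nearly Unbiased Response)
There is an absolute constant $c_0>0$ with the following property. Suppose that $k\le n/2$, $\eps_k\le1$, $Vk\eps_k^2\le c_0d^2$ and $V\le c_0n/d^2$. Then, for some $\omega$ as above, there is a function $U$ of $A_{[m]}$ with $\|U\|^2\le CmV$ and
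\begin{equation}\label{eq:resp}
\|r_U(G)-G\|\le1/32 .
\end{equation}
\end{lemma}
\begin{proof}
We first obtain the right response on a sample. Let $N=d^2$, and let $\mathbf z=(z_1,\dots,z_N)$ consist of independent copies of $G$. Draw independent $\theta_1,\dots,\theta_N$ with density $2N\sin^2(\pi N\theta)$ on $[0,1/N]$. The logarithmic derivative $\psi$ of this density has mean zero and variance $4\pi^2N^2$. Given $(\mathbf z,\theta)$, a \emph{random client} independently holds $z_i$ with probability $\theta_i$, and holds $0$ with the remaining probability. None of these choices depends on $\omega$.

Given $(\omega,\mathbf z)$, let $B(\theta)$ be the bias of $T$ when $h$ clients are random and the rest hold $0$. It is a polynomial in $\theta$. Also define $U_{\mathbf z}(a)$ as follows: combine $a$ with the messages of $h-1$ random clients, apply $T$, subtract the sum of their records, and average over those clients and over $\theta$. By Jensen's inequality,
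\begin{equation}\label{eq:avg}
\E_{\omega,\mathbf z}\E_\theta|B(\theta)|^2\le nV,\qquad\E_{\omega,\mathbf z}\|U_{\mathbf z}\|^2\le nV .
\end{equation}
Differentiating in $\theta_i$ switches one of the $h$ random clients from $0$ to $z_i$. Hence
\[
h\big(r_{U_{\mathbf z}}(z_i)-z_i\big)=\E_\theta\,\partial_iB=-\E_\theta[B\,\psi(\theta_i)].
\]
The variables $\psi(\theta_i)$ are orthogonal, so Bessel's inequality gives
\[
\frac1N\sum_i|r_{U_{\mathbf z}}(z_i)-z_i|^2\le\frac{4\pi^2N}{h^2}\,\E_\theta|B|^2 .
\]
Let $\beta^2$ be the mean of the left side over $\mathbf z$, and let $u^2=\E_{\mathbf z}\|U_{\mathbf z}\|^2$. By (\ref{eq:avg}) and Markov's inequality, we can fix $\omega$ with
\[
\beta^2\le CNV/n\le Cc_0,\qquad u^2\le3nV .
\]

Next we pass from the sample to a fresh record. Abbreviate $Q^x=Q^x_{[m]}$. By (\ref{eq:transfer}), $Q^x$ is the conditional expectation, given $A_{[m]}$, of the average of $Q_S^x$ over $\lfloor m/k\rfloor$ disjoint sets of size $k$. Thus (\ref{eq:score}) gives
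\[
\|Q^x\|^2\le\chi^2:=16k\eps_k^2/n .
\]
Let $\gamma=c_0/(nV)$, and let $U$ minimize
\[
J=\|r_U(G)-G\|^2+\gamma\|U\|^2
\]
over square-integrable functions of $A_{[m]}$. Put $w(x)=x-r_U(x)$. The first-order condition is $\E_G[Q^Gw(G)]=\gamma U$, and it implies $J=\E\ip{w(G)}G$. Consequently,
\begin{align*}
J={}&\E_{\mathbf z}\frac1N\sum_i\ip{w(z_i)}{z_i-r_{U_{\mathbf z}}(z_i)}\\
&+\E_{\mathbf z}\E\Big\langle U_{\mathbf z},\frac1N\sum_iQ^{z_i}w(z_i)\Big\rangle .
\end{align*}
The last average consists of independent elements of $L^2$, each with mean $\gamma U$ and second moment at most $\chi^2\|w(G)\|^2$. By the Cauchy--Schwarz inequality,
\[
J\le\beta\|w(G)\|+u\big(\gamma\|U\|+\chi\|w(G)\|/d\big).
\]
Both $\|w(G)\|$ and $\sqrt\gamma\|U\|$ are at most $\sqrt J$, so
\[
\sqrt J\le\beta+u\sqrt\gamma+u\chi/d\le C\sqrt{c_0}.
\]
This gives (\ref{eq:resp}) for small $c_0$, and $\|U\|^2\le J/\gamma\le CmV$.
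\end{proof}

\subsection{The Product Law}
Pure privacy bounds $Q_S^x$ for all $x$ at once, so we may choose $x$ after seeing the aggregate. As in tracing attacks \cite{buv,dssuv}, we exploit the correlation between the estimate and one contribution. We move $x$ in the direction of the estimate, which produces a first-order gain in the likelihood ratio. Privacy at a \emph{smaller} level bounds the second-order term. The stronger that guarantee is, the further we can move.

\begin{lemma}\label{lem:prod}(Product Law)
Fix $\omega$ as above. Let $j\le k\le m/(8d)$ and $\eps_j\le1$. If a function $U$ of $A_{[m]}$ satisfies (\ref{eq:resp}) and $\|U\|^2\le mv$, then
\[
v\ge c\min\Big\{\frac{d}{j\eps_j\eps_k},\ \frac{d^2}{k\eps_k^2}\Big\}.
\]
\end{lemma}
\begin{proof}
Centering $U$ does not change its response, so assume $\E U=0$. We may also assume $\eps_k\sqrt{kv}\le d/24$, since otherwise the claim holds.

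\emph{Step 1: Decomposing the estimate.}
Choose $S,S'\subset[m]$ of size $k$ whose intersection $H$ has size $j$, and put $R=S\setminus H$. Let $Z$, $Z'$ and $W$ be the conditional expectations of $U$ given the messages in $S$, $S'$ and $R$, respectively. Note that $Z$ is a function of $A_S$. Define $\Xi$ by
\[
\E[U\mid M_i,\ i\in R\cup S']=W+Z'+\Xi .
\]
We claim that
\begin{equation}\label{eq:hoef}
\|W\|^2\le kv,\quad\|Z-W\|^2\le jv,\quad\|\Xi\|^2\le\frac{4k^2v}{m}.
\end{equation}

Use the orthogonal Hoeffding decomposition $U=\sum_{I\ne\emptyset}U_I$ \cite{efron}. Conditioning on a set of messages retains exactly the terms with $I$ inside that set. By symmetry, $\|U_I\|$ depends only on $|I|$. The sum over a family of sets $I$ therefore has squared norm at most $mv\max_\ell P_\ell$, where $P_\ell$ is the probability that a uniform $\ell$-subset of $[m]$ belongs to the family.

For $W$, the family is $I\subseteq R$, and $P_\ell\le(k/m)^\ell$. For $Z-W$, it consists of the sets $I\subseteq S$ that meet $H$, and
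\[
P_\ell\le\ell\,(j/m)(k/m)^{\ell-1}\le j/m .
\]
For $\Xi$, it consists of the sets $I\subseteq R\cup S'$ that meet both parts, and
\[
P_\ell\le\ell(\ell-1)\frac{k^2}{m(m-1)}\Big(\frac{2k}m\Big)^{\ell-2}\le\frac{4k^2}{m^2}.
\]
This proves (\ref{eq:hoef}).

\emph{Step 2: Smoothing the likelihood ratio.}
For $y\in\R^d$, let $x(y)\in\mathcal N$ minimize $|r_U(x)-y|$, with ties broken in a fixed order. Put $e(y)=r_U(x(y))-y$. The function $|e|$ is the distance to a set, so it is $1$-Lipschitz. By (\ref{eq:round}) and (\ref{eq:resp}), $\|e(\tau g)\|\le1/16$. Hence
\begin{equation}\label{eq:e}
\|e(\lambda W+\tau g)\|\le\frac18\quad\text{for }0<\lambda\le\frac1{16\sqrt{kv}}.
\end{equation}
For $I\in\{H,S,S'\}$, define the random smooth function
\[
F_I(y)=\E_g\,Q_I^{x(y+\tau g)}.
\]
Differentiating the Gaussian density gives
\begin{equation}\label{eq:grad}
\nabla F_I(y)=\tau^{-1}\E_g\big[g\,Q_I^{x(y+\tau g)}\big].
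\end{equation}
The second derivative along a unit vector $u$ has the same form, with weight $\tau^{-2}(\ip gu^2-1)$. Using (\ref{eq:score}) and $\E|g_1^2-1|\le1$, we obtain, with $\eps=\eps_{|I|}$,
\begin{equation}\label{eq:smooth}
|F_I|\le2\eps,\quad|\nabla F_I|\le8\eps\sqrt d,\quad|\partial_u^2F_I|\le32\eps d .
\end{equation}
Both $F_I$ and $\nabla F_I$ are finite linear combinations of the $Q_I^x$, with coefficients that depend only on $y$. Thus (\ref{eq:transfer}) applies to them term by term.

\emph{Step 3: Expanding around $W$.}
Take $\lambda$ as in (\ref{eq:e}). Since $Z$ is a function of $A_S$,
\[
2\eps_k\ge\E F_S(\lambda Z)=\E F_H(\lambda Z).
\]
The vector $W$ is independent of the messages in $H$. Hence $F_H(\lambda W)$ and $\nabla F_H(\lambda W)$ have mean zero given $W$. Taylor's theorem, (\ref{eq:hoef}) and (\ref{eq:smooth}) now give
\begin{equation}\label{eq:taylor}
2\eps_k\ge\lambda\,\E\ip{\nabla F_H(\lambda W)}Z-16\lambda^2d\,v\,j\eps_j .
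\end{equation}

\emph{Step 4: The first-order gain.}
The gradient in (\ref{eq:taylor}) depends only on the messages in $S$, so we may replace $Z$ by $U$. The vector $W$ depends only on messages outside $S'$, so (\ref{eq:transfer}) lets us replace $H$ by $S'$. Conditioning on the messages in $R\cup S'$ then yields
\[
\E\ip{\nabla F_H(\lambda W)}Z=\E\ip{\nabla F_{S'}(\lambda W)}{W+Z'+\Xi}.
\]
The term with $W$ vanishes. For the term with $Z'$, we use the independence of $W$ from the messages in $S'$, together with $\E[Q_{S'}^xZ']=r_U(x)$. By (\ref{eq:grad}) and (\ref{eq:e}), this term equals
\begin{align*}
&\tau^{-1}\E\ip g{r_U(x(\lambda W+\tau g))}\\
&\quad=d+\tau^{-1}\E\ip g{e(\lambda W+\tau g)}\ge d/2 .
\end{align*}
By (\ref{eq:hoef}), (\ref{eq:smooth}) and $kd\le m/8$, the term with $\Xi$ has magnitude at most
\[
16\eps_kk\sqrt{dv/m}\le6\eps_k\sqrt{kv}\le d/4 .
\]
Thus (\ref{eq:taylor}) becomes $2\eps_k\ge\lambda d/4-16\lambda^2dvj\eps_j$. Choosing
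\[
\lambda=\min\Big\{\frac1{128\,vj\eps_j},\ \frac1{16\sqrt{kv}}\Big\}
\]
gives $\eps_k\ge\lambda d/16$, which rearranges to the claim.
\end{proof}

\subsection{The Optimal Error}
We can now combine the bounds.

\begin{theorem}\label{thm:main}(Optimal Error for Every Profile)
For all $n$, $d$ and every profile,
\[
c\min\{\Phi,\,n/d^2\}\le V^*\le C(1+d^{-1}\ln s)\,\Phi .
\]
In particular, $V^*=\Theta(\Phi)$ if $n\ge d^2\Phi$ and either $d\ge\ln\ln n$ or the profile has a bounded number of drops.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:up}. For the lower bound, let $k$ attain the maximum in (\ref{eq:phi}). Note that $\Psi_k\ge\min\{d/\eps_k,\,d^2/(k\eps_k^2)\}$. If $\kappa=1$, this says $\Psi_k\ge\Phi$, and Lemma \ref{lem:one} suffices. Otherwise $\kappa=j\eps_j<1$ for some $j$, and there are three cases.

If $k\le j$, then $\Phi\le d/(j\eps_j^2)\le\Psi_j$, and we apply Lemma \ref{lem:one} at level $j$.

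If $k>n/(16d)$, we apply it at level $k$. When $k\eps_k\ge d$, we have $\Psi_k=d^2/(k\eps_k^2)\ge\Phi$. When $k\eps_k<d$, we have $\Psi_k\ge d/\eps_k>k>n/(16d)$.

Finally, let $j<k\le n/(16d)$. Then $\eps_k\le\eps_j<1$ and $k\le m/(8d)$. If either assumption on $V$ in Lemma \ref{lem:debias} fails, the bound already holds. Otherwise that lemma supplies a function $U$ to which Lemma \ref{lem:prod} applies with $v=CV$. This gives $V\ge c\Phi$.
\end{proof}

For a single threshold, no condition on $n$ or $d$ is needed.

\begin{corollary}\label{cor:one}(From Local to Central Privacy)
Suppose the only requirement is a budget $\eps\le d$ for aggregates of $k$ clients. Then
\[
V^*=\Theta\Big(\min\Big\{n,\ \frac{d}{k\eps^2}\min\{d,1+k\eps\}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Here $s=1$ and $\kappa=\min\{1,k\eps\}$, so $\Phi\le\Psi_k$. Sending constant messages and returning $0$ costs $n$. Now apply Theorem \ref{thm:up} and Lemma \ref{lem:one}.
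\end{proof}

The cost thus stays at order $d/\eps$ throughout $1/\eps\le k\le d/\eps$. At $k=d=1/\eps$, it is smaller by a factor of order $d$ than the cost of both an optimal local randomizer and distributed Laplace noise.

\begin{corollary}\label{cor:two}(Local and Aggregate Privacy Together)
Require a local budget $\eps_1\le1$, and a budget $\eps\le\eps_1$ for aggregates of $k\ge2$ clients. If $n\ge d^2\Phi$, then
\[
V^*=\Theta\Big(\frac d{\eps_1^2}+\frac d{k\eps^2}+\min\Big\{\frac d{\eps_1\eps},\frac{d^2}{k\eps^2}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
We have $s\le2$ and $\kappa=\min\{\eps_1,k\eps\}$. If $\kappa=k\eps$, then $\Phi=d/(k\eps^2)$, which is the largest of the three terms. Otherwise $\Phi$ is the larger of the first and third terms, and the third dominates the second.
\end{proof}

\begin{remark}
Take $\eps_1=1/d$, $k=d^2$, $\eps=1/d^2$ and $n\ge d^6$. By Corollary \ref{cor:one}, each guarantee alone costs $\Theta(d^3)$. By Corollary \ref{cor:two}, the two together cost $\Theta(d^4)$. If the aggregate guarantee may be approximate, with $\ln(1/\delta)\le ck$, amplification by shuffling \cite{fmt} achieves both at cost $O(d^3\ln(1/\delta))$. The polynomial gap is therefore a feature of pure privacy.
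\end{remark}

\begin{corollary}(Optimal Pure Amplification)
Let $\eps_1\le1$, $a\ge1$ and $n\ge Cad^3/\eps_1^2$. Every protocol with local budget $\eps_1$ and cost at most $ad/\eps_1^2$ has
\[
\eps_k\ge\frac ca\,\eps_1\min\{1,\sqrt{d/k}\}\qquad\text{for all }k\le n .
\]
If $d\ge\ln\ln n$, the profile $\eps_k=\eps_1\min\{1,\sqrt{d/k}\}$ is attained at cost $O(d/\eps_1^2)$.
\end{corollary}
\begin{proof}
The assumption on $n$ and Theorem \ref{thm:main} force $c\Phi\le ad/\eps_1^2$. Since $\kappa\le\eps_1$, solving (\ref{eq:phi}) for $\eps_k$ gives the first claim. The stated profile has $\kappa=\eps_1$ and $\Phi=d/\eps_1^2$, so Theorem \ref{thm:up} gives the second.
\end{proof}

\section{CONCLUSION}\label{sec:conc}
Formula (\ref{eq:phi}) gives the price of protecting clients with pure differential privacy at every level of aggregation. Infinite divisibility costs only a constant factor, provided that the data is placed in the jumps. The levels themselves interact: a strong guarantee for small aggregates makes a guarantee for large aggregates more expensive.

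Several questions remain. For general profiles, our bounds need not match when $n<d^2\Phi$ or $d<\ln\ln n$. The product law assumes that all clients use the same randomizer. The mechanism assumes exact addition of real vectors, and we have not studied its communication cost.

\end{document}
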